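# Heterogeneity and Speed-up Trade-off in Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-training is meant to reduce the number of samples needed on a new task. We determine the worst-case size of this reduction for smooth non-convex risks. Suppose meta-training is perfect and every task gradient lies within $\tau$ of the average gradient. For all $\tau$ above a constant multiple of $\epsilon$, the number of stochastic gradients needed to find an $\epsilon$-stationary point of a new task is, up to constant factors,
$$\epsilon^{-4}\exp\Big(-\Theta\Big(\frac{\epsilon}{\tau}\sqrt{\log(1/\epsilon)}\Big)\Big).$$
Meta-training therefore beats learning from scratch by an unbounded factor exactly when $\tau=o(\epsilon\sqrt{\log(1/\epsilon)})$. If heterogeneity is bounded only in mean square, even this gain disappears. The same law governs Goldstein stationarity for Lipschitz functions: the rate $\delta^{-1}\epsilon^{-3}$ is optimal exactly when $\log(1/\delta)=O(\epsilon^{-2})$.

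## 1 Introduction

Gao and Sener [1] compare MAML [2] with domain randomized search (DRS), which minimizes the average risk $\mathcal R^{drs}(\theta)=\mathbb E_\gamma[\mathcal R(\theta;\gamma)]$ over tasks $\gamma$. Their Theorem 1 bounds the sum of squared gradients over $T^{tr}$ meta-training steps and $T^{te}$ meta-test steps. They interpret it as saying that the squared meta-test gradient behaves roughly like $(C_{tr}T^{tr}+C_{te}T^{te})^{-1/2}$. On that reading, meta-training steps can substitute for meta-test steps.

A bound on a sum does not bound its last term, so the following question remains. *How many meta-test samples can the best meta-learner save, if meta-training is unlimited?* We answer it up to the constant in the exponent.

- We prove a lower bound for all randomized learners, including those that know the task distribution (Section 2).
- We match it with a multiscale extrapolation method that uses only the DRS objective (Section 3).
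- We deduce the complexity of non-smooth stochastic optimization for all small Goldstein radii (Section 4).

### 1.1 Formulation, Background and Summary of Results

We use the following assumptions, the first three adapted from [1].

- **B1:** $\mathcal R(\cdot;\gamma)\ge0$ and $\mathcal R(0;\gamma)\le\Delta$.
- **B2:** Each risk is $L$-Lipschitz and $\mu$-smooth.
- **B3:** Each task has an unbiased gradient oracle with variance at most $V^d$, and $\mathbb E_\gamma\|\nabla\mathcal R(\theta;\gamma)-\nabla\mathcal R^{drs}(\theta)\|^2\le V^t$ for all $\theta$.
- **B3⁺:** The oracles are as in B3, and $\|\nabla\mathcal R(\theta;\gamma)-\nabla\mathcal R^{drs}(\theta)\|\le\tau$ for all $\theta$ and $\gamma$.

In [1] the risks are bounded by $\Delta$ everywhere. We use the usual initial-gap condition instead, and our hard risks grow linearly at infinity.

A *learner* knows the task distribution completely, but not which task was drawn for meta-testing. It makes adaptive, possibly randomized calls to that task's oracle and outputs $\hat\theta$. It *succeeds* if $\|\nabla\mathcal R(\hat\theta;\gamma)\|\le\epsilon$. This covers DRS, MAML and every other form of meta-training, with any budget.

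Let $N^{te}$ be the least number of calls that allows success with probability $2/3$ on every admissible task distribution, in every dimension. Put
$$T=\frac{\mu\Delta}{\epsilon^2},\qquad N^0=T\Big(1+\frac{V^d}{\epsilon^2}\Big).$$
SGD from scratch uses $O(N^0)$ calls [3]. Under B1, B2 and B3⁺ with $L\ge\tau$, the speed-up $N^0/N^{te}$ is as follows.

| Heterogeneity | Speed-up |
|---|---|
| $\tau<\epsilon$ | no samples needed: output a nearly stationary point of $\mathcal R^{drs}$ |
| $\tau/\epsilon$ a large constant | $\exp(\Theta(\sqrt{\log T}))$ |
| $\tau/\epsilon=(\log T)^a$, $0<a<1/2$ | $\exp(\Theta((\log T)^{1/2-a}))$ |
| $\tau/\epsilon=\Omega(\sqrt{\log T})$ | $\Theta(1)$ |

Throughout, $c$ and $C$ are positive absolute constants that may change between uses, and $C_0$ is a sufficiently large absolute constant.

## 2 Limits on the Speed-up

We first state the lower bounds. Their proofs are in Appendix A.

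**Theorem 1.** *Let $T\ge C_0$ and $\tau\ge C_0\epsilon$. There is a task distribution satisfying B1, B2 with $L=\tau/2$, and B3⁺, on which every learner making at most*
$$c\,N^0\exp\Big(-C\,\frac\epsilon\tau\sqrt{\log T}\Big)$$
*calls fails with probability at least $3/4$. Its dimension is polynomial in $N^0$ and $\tau/\epsilon$.*

The standard hard function [4, 5] is a chain of about $T$ links, which the learner must discover in order. All the links can contribute to the gradient at once, so its Lipschitz constant is of order $\epsilon\sqrt T$. Theorem 1 needs an almost equally long chain whose gradient norm stays between $\epsilon$ and a constant multiple of $\epsilon$.

We obtain one by fitting a convex polygon to the tail norms of the point, with one bend at each dyadic scale. The polygon is rewarded for bending, and a bend of size $b$ contributes about $b^2$ to the squared gradient. A total bend of $W$ over $\log T$ scales therefore forces a gradient of order $W/\sqrt{\log T}$, while the chain shortens by only a factor $e^{O(W)}$. To keep the gradient bounded, each bend discounts the rewards at all finer scales by $e^{-\eta b^2}$.

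Under the mean-square assumption of [1], no speed-up remains.

**Theorem 2.** *Under B1–B3 with $T\ge C_0$, $V^t\ge C\epsilon^2$ and $L\ge C\epsilon\sqrt{\log T}$, we have $N^{te}=\Theta(N^0)$.*

Meta-training thus delivers a gradient of order $\sqrt{V^t}$ at no meta-test cost. Improving on that by a large constant factor is, in the worst case, as hard as learning from scratch. In particular, B1–B3 cannot support a meta-test guarantee that tends to zero as $T^{tr}\to\infty$ with $T^{te}$ fixed.

## 3 Attaining the Speed-up

The loss in Theorem 1 is necessary. The proof of the next result is in Appendix B.

**Theorem 3.** *Assume B1, B2 and B3⁺, with $T\ge C_0$ and $\tau\ge\epsilon$. A learner that knows only $\mathcal R^{drs}$ and the constants in the assumptions succeeds on every task, with probability at least $2/3$, using*
$$C\,N^0\exp\Big(-c\,\frac\epsilon\tau\sqrt{\log T}\Big)$$
*calls.*

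The method is recursive. After completing a move at one scale, it tests whether repeating the same displacement would decrease the risk enough. If so, it skips the second half of the work. If not, the true path must bend, which shortens its displacement by the parallelogram law. A Lipschitz function cannot drop far over a short displacement, so the path cannot bend at too many scales.

In general the learner globally minimizes a known function built from $\mathcal R^{drs}$, so Theorem 3 bounds samples and not computation. If the risks are themselves $\tau$-Lipschitz, that step is unnecessary and the method is an efficient first-order algorithm.

## 4 Trade-offs in Non-smooth Optimization

Let $f\ge0$ be differentiable and $G$-Lipschitz, with $f(0)\le\Delta$. Suppose it has an unbiased gradient oracle with second moment at most $G^2$. A point is *$(\delta,\epsilon)$-stationary* if some convex combination of gradients in its $\delta$-ball has norm at most $\epsilon$ [6].

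**Theorem 4.** *Let $T_\delta=\Delta/(\delta\epsilon)\ge C$ and $G\ge C\epsilon$. The dimension-free randomized complexity $N$ of finding a $(\delta,\epsilon)$-stationary point with probability $2/3$ satisfies*
$$c\,\frac{\Delta G^2}{\delta\epsilon^3}\,e^{-C(\epsilon/G)\sqrt{\log T_\delta}}\ \le\ N\ \le\ C\,\frac{\Delta G^2}{\delta\epsilon^3}\,e^{-c(\epsilon/G)\sqrt{\log T_\delta}} .$$
*For fixed $\epsilon,G,\Delta$, the complexity is $\delta^{-1}e^{-\Theta(\sqrt{\log(1/\delta)})}$ even with exact values and gradients.*

The proof is in Appendix C.

## 5 Related Work

Fallah et al. [7] analyze the meta-training stage of MAML, and [1] adds the meta-test stage. Chayti and Karimireddy [8] obtain speed-ups from an auxiliary function under a different assumption, similarity of Hessians.

We take zero-chains, random rotations and Bernoulli masking from Carmon et al. [4] and Arjevani et al. [5]. Their functions give the conclusions of Theorems 1 and 2 when $\tau$, respectively $L$, is of order $\epsilon\sqrt T$. We reduce this to $\epsilon\sqrt{\log T}$, which is optimal, and determine the complexity below it.

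Cutkosky et al. [9] attain the rate $\Delta G^2/(\delta\epsilon^3)$ and prove it optimal when $T_\delta=O(G^2/\epsilon^2)$. Kornowski [10] proves a lower bound of the same order for exact gradients, with a dependence on $\epsilon$ that our exact-oracle statement does not provide. Theorem 4 shows that a bound of this order can hold only when $\log T_\delta=O(G^2/\epsilon^2)$, and that for stochastic oracles it holds throughout that range. For fixed $\epsilon$, Kornowski and Shamir [11] proved $\Omega(\log(1/\delta))$ and asked for a polynomial lower bound in $1/\delta$. Theorem 4 gives the sharp dependence.

Our smoothing step is that of Lasry and Lions [12]. Repeating a displacement is the pattern move of Hooke and Jeeves [13]. The scale-by-scale use of the parallelogram law is inspired by the $\sqrt{\log}$ distortion bound for trees in Hilbert space [14, 15].

## 6 Conclusion

For smooth non-convex risks, the logarithm of the worst-case speed-up from perfect meta-training is of order $(\epsilon/\tau)\sqrt{\log T}$, up to an additive constant. Knowing the DRS objective is enough to attain it.

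We have not determined the constant in the exponent, or a lower bound for $\epsilon\le\tau<C_0\epsilon$. Our hard risks are also not shown to have Lipschitz Hessians, which [1] additionally assumes when analyzing MAML.

## A Postponed Proofs from Section 2

### A.1 Useful Lemmas and Preliminary Results

Fix positive integers $m,n$ and a real $\kappa\ge1$. Put
$$W=4+\sqrt n/\kappa,\qquad S=e^W,\qquad \eta=1/2000,$$
and assume $2^{n-1}>2Sm$. For $z\in\mathbb R^m$, let $\operatorname{prog}(z)=\max\{i:|z_i|>1/8\}$, or $0$ if there is no such $i$.

**Proposition 1.** *There is a differentiable $H:\mathbb R^m\to\mathbb R$ with the following properties.*

*(a) $H\le2Sm$, $H(0)\ge0$, $\|\nabla H\|\le C\kappa$, and $\nabla H$ is $CS^3$-Lipschitz.*

*(b) $\|\nabla H(z)\|\ge c$ whenever $\operatorname{prog}(z)<m$.*

*(c) On $\{\operatorname{prog}\le j\}$ with $j<m$, both $H$ and $\nabla H$ depend only on $z_1,\dots,z_{j+1}$. The gradient is supported on these coordinates, and $|\partial_{j+1}H|\le CS$.*

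*(d) $\langle z,\nabla H(z)\rangle\le C\kappa^2S^2m$.*

**Tail sizes.** Let $u(s)=(s-\frac14)_+$ and $\omega(s)=1/(1+e^{-s})$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Set $z_0=1$. For $0\le t\le m$, let $a_t\in\mathbb R^m$ have entries $u(z_i)\mathbf 1_{i>t}$, and define
$$Q_t=\|a_t\|^2+\sum_{i>t}\chi(z_{i-1})\omega(z_i),\qquad Z_t=\sqrt{\kappa^2+Q_t},\qquad \rho_t=Z_t-\kappa .$$
Then $\rho_0\ge\dots\ge\rho_m=0$. Since $\chi\le Cu^2$ and $\chi'\le Cu$,
$$Q_t\le C\|a_t\|^2+1,\qquad 2a_t\le\nabla Q_t\le C(a_t+a_t^{\rightarrow}+e_t+e_{t+1}).\tag{1}$$
The vector inequalities are entrywise. Here $a_t^\rightarrow$ is $a_t$ shifted forward by one coordinate, and the $e_i$ are basis vectors, with $e_0=e_{m+1}=0$.

Each term of $Q_t$ involves at most two adjacent coordinates, so $\nabla Q_t$ is $C$-Lipschitz. Hence $\rho_t$ is $C$-Lipschitz and $(C/\kappa)$-smooth. Direct differentiation also gives
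$$0\le\partial_i\rho_t\le C(1+u(z_i))/\kappa.\tag{2}$$

**Polygons.** Let $r_k=2^{n-k}\kappa$ for $1\le k\le n$, with $r_0=\infty$ and $r_{n+1}=0$. Let $\lambda_0=\kappa/(2S)$. A *polygon* is a function on $[0,\infty)$ of the form
$$P(r)=p_0-\lambda_0r+\sum_{k=1}^n(\lambda_k-\lambda_{k-1})(r_k-r)_+,$$
whose *bends* $b_k=\log(\lambda_k/\lambda_{k-1})$ satisfy $0\le b_k\le1$ and $\sum_kb_k\le W$. It is convex, and has slope $-\lambda_k$ on $[r_{k+1},r_k]$, where $\lambda_k\le\kappa/2$. In the variables $(p_0,\lambda_1,\dots,\lambda_n)$, the polygons form a polyhedron and $P(r)$ is affine.

Define
$$w_k=\exp\Big(-\eta\sum_{i<k}b_i^2\Big),\qquad \Phi(P)=\frac{p_0}{\lambda_0}+\sum_{k=1}^nw_kr_kb_k,$$
$$D(z)=\max\{\Phi(P):P(\rho_t(z))\le t\text{ for }t=0,\dots,m\}.$$
The polygon $-\lambda_0r$ is feasible, so $D\ge0$. Since $b_k\le(\lambda_k-\lambda_{k-1})/\lambda_0$, we have $\Phi(P)\le P(0)/\lambda_0$. The constraint $t=m$ then gives $\kappa D\le2Sm$.

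**Lemma 1.** *$\Phi$ is strongly concave in $(\lambda_1,\dots,\lambda_n)$, with modulus $\kappa/(4S^3\lambda_0^2)$.*

*Proof.* Since $\sum_{i>k}r_i\le r_k$,
$$B_k:=\frac{\partial\Phi}{\partial b_k}=w_kr_k-2\eta b_k\sum_{i>k}w_ir_ib_i\ \in\ w_kr_k\,[1-2\eta b_k,\,1].\tag{3}$$
Differentiate along a line in $\lambda$, and put $y_k=\dot\lambda_k/\lambda_k$ and $y_0=0$. Then $\dot b_k=y_k-y_{k-1}$ and $\ddot b_k=y_{k-1}^2-y_k^2$. With $B_{n+1}=0$,
$$\ddot\Phi=-\sum_k(B_k-B_{k+1})y_k^2+\nabla_b^2\Phi[\dot b,\dot b].$$
By (3), $B_k-B_{k+1}\ge(\frac12-2\eta)w_kr_k$. Differentiating $w_kb_k$ twice in $b$ gives
$$\nabla_b^2\Phi[\dot b,\dot b]\le8\eta\sum_kw_kr_k\Big(\sum_{i\le k}|\dot b_i|\Big)^2\le32\eta\sum_kw_kr_k\Big(\sum_{i\le k}|y_i|\Big)^2\le400\eta\sum_kw_kr_ky_k^2 .$$
The last step is Young's convolution inequality, using $w_kr_k\le2^{i-k}w_ir_i$ for $i\le k$. Thus $\ddot\Phi\le-\frac14\sum_kw_kr_ky_k^2$. Finally, $w_k\ge1/S$, $r_k\ge\kappa$ and $\lambda_k\le S\lambda_0$. ∎

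It follows that the optimal polygon $P^*$ at $z$ is unique. A *certificate* at $z$ is an array $\nu_{k,t}\ge0$, with $0\le k\le n$ and $0\le t\le m$, such that:

- $\nu_{k,t}>0$ only if $\rho_t\in[r_{k+1},r_k]$ and $P^*(\rho_t)=t$;
- $P^*$ maximizes $\mathcal L(P)=\Phi(P)-\sum\nu_{k,t}(P(\rho_t)-t)$ over all polygons.

Certificates exist because the program is concave with affine constraints, and they form a convex set. With $\lambda_k$ the slopes of $P^*$, put
$$\pi_k=\lambda_k\sum_t\nu_{k,t},\qquad g(\nu)=\sum_{k,t}\nu_{k,t}\lambda_k\nabla\rho_t(z).$$
Stationarity in $p_0$ gives $\sum\nu_{k,t}=1/\lambda_0$, so $\sum_k\pi_k\le S$. An active constraint satisfies $0\le P^*(\rho_t)\le m-\lambda_0\rho_t$. Hence $\rho_t\le m/\lambda_0<r_1$, and $\pi_0=0$.

**Lemma 2.** *For every certificate $\nu$ at $z$ and every $z'$,*
$$D(z')\le D(z)+\langle g(\nu),z'-z\rangle+CS^3\|z'-z\|^2/\kappa .$$
*Thus $D$ is semiconcave. Its supergradients at $z$ are exactly the vectors $g(\nu)$.*

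*Proof.* Put $h_t=\rho_t(z')-\rho_t(z)$. Let $P$ be feasible at $z'$, with slopes $\lambda'_k$. When $\nu_{k,t}>0$, convexity gives $P(\rho_t(z'))\ge P(\rho_t(z))-\lambda_k'h_t$. By Lemma 1,
$$\Phi(P)\le\mathcal L(P)+\sum\nu_{k,t}\lambda'_kh_t\le D(z)-\frac{\kappa\|\lambda'-\lambda\|^2}{8S^3\lambda_0^2}+\sum\nu_{k,t}\lambda_kh_t+\frac{C\|\lambda'-\lambda\|\,\|z'-z\|}{\lambda_0}.$$
Maximize over $\|\lambda'-\lambda\|$ and use the smoothness of $\rho_t$. This proves the inequality.

In particular, $\nabla D=g(\nu)$ wherever $D$ is differentiable. The superdifferential of a finite concave function is the closed convex hull of its limiting gradients [16, Theorem 25.6]. This applies to $D$ after subtracting a quadratic.

Along a sequence converging to $z$, the optimal polygons and certificates are bounded. Feasibility and both certificate conditions pass to limits, so every limit consists of the optimal polygon and a certificate at $z$. Since $\{g(\nu)\}$ is compact and convex, the last claim follows. ∎

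The next lemma is the core of the construction. Write $\pi'=(\pi_0,\dots,\pi_{n-1})$.

**Lemma 3.** *Every certificate has $\|\pi\|_2\le C$. Moreover, $\|\pi'\|_2\ge c/\kappa$ or $\pi_n\ge c$.*

*Proof.* We have $\partial P(r)/\partial b_k=(P(r)-P(r_k))_+$. Put
$$G_k=\sum_{l\ge k}\sum_t\nu_{l,t}\big(P^*(\rho_t)-P^*(r_k)\big)\ge0,\qquad G_{n+1}=0 .$$
The optimality conditions for $\mathcal L$ in the variables $b$ give a multiplier $\zeta\ge0$, equal to zero unless $\sum b_k=W$, such that
$$G_k+\zeta\le B_k\ \text{ if }b_k>0,\qquad G_k+\zeta\ge B_k\ \text{ if }b_k<1.\tag{4}$$
Define $q_k^+=\lambda_k\sum_{l\ge k}\sum_t\nu_{l,t}$ and $q_k^-=q_k^+-\pi_k$, so that $q_0^\pm=1$. Define $s_k=(G_k-G_{k+1})/(r_k-r_{k+1})$ for $k\ge1$, and $s_0=1$. For $k\ge1$,
$$G_k-G_{k+1}=(r_k-r_{k+1})q_k^-+\sum_t\nu_{k,t}\lambda_k(r_k-\rho_t).$$
This identity and the definitions give
$$q_k^-\le s_k\le q_k^+,\qquad q_k^+=e^{b_k}q_{k-1}^-.\tag{5}$$

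*Upper bound.* Let $k_1<\dots<k_J$ be the indices with positive bend. Write $b_{(j)},w_{(j)},r_{(j)},G_{(j)}$ for the values at $k_j$. Split $\{0,\dots,n\}$ into runs $0,\dots,J$, where run $j\ge1$ starts at $k_j$. Let $M_j$ be the sum of the $\pi_k$ over run $j$. By (5), $M_j$ is the run's first $q^+$ minus its last $q^-$.

For $1\le j<J$, the quantity
$$\bar s_j=\frac{G_{(j)}-G_{(j+1)}}{r_{(j)}-r_{(j+1)}}$$
is a weighted average of the run's $s_k$, so it lies between those two numbers. By (3) and (4), $0\le\bar s_j\le2w_{(j)}$. We claim that
$$|\bar s_j-w_{(j)}|\le Cw_{(j)}(b_{(j)}+b_{(j+1)}).$$
If either bend equals $1$, this follows from the preceding bound. Otherwise (4) holds with equality at both ends, and $\zeta$ cancels. The claim then follows from (3), $w_{(j+1)}=w_{(j)}e^{-\eta b_{(j)}^2}$ and $r_{(j+1)}\le r_{(j)}/2$.

For $2\le j\le J-2$, (5) now gives
$$M_j\le e^{b_{(j)}}\bar s_{j-1}-e^{-b_{(j+1)}}\bar s_{j+1}\le Cw_{(j)}\sum_{i=j-1}^{j+2}b_{(i)} .$$
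Each of the at most four other runs has $M_j\le2e$, since its first $q^+$ is at most $2e$. Finally, $\eta w_k^2b_k^2\le w_k^2-w_{k+1}^2$ telescopes, so
$$\|\pi\|_2^2\le\sum_jM_j^2\le C+C\sum_kw_k^2b_k^2\le C .$$

*Lower bound.* Let $k_*$ be the first index with $b_k=1$, or $n$ if there is none. Put $b_0=d_0=0$, $d_k=w_kb_k$ and $d=(d_1,\dots,d_{k_*})$. For $k\le k_*$ with $b_k>0$, (3)–(5) give
$$e\pi_{k-1}+\pi_k\ge e^{b_k}s_{k-1}-s_k,\qquad s_{k-1}\ge w_k(1-4\eta b_{k-1}),\qquad s_k\le2w_k.\tag{6}$$
The middle inequality uses $G_{k-1}-G_k\ge B_{k-1}-B_k$ when $k\ge2$.

If also $k\le k_*-2$, then $G_k-G_{k+1}\le B_k-B_{k+1}$, so $s_k\le w_k(1+\eta b_k+2\eta b_{k+1})$. Therefore
$$3(\pi_{k-1}+\pi_k)\ge d_k-8\eta(d_{k-1}+d_k+2d_{k+1})\qquad(k\le k_*-2).$$
This also holds trivially when $b_k=0$. Take norms, and bound the last two entries of $d$ separately. We obtain
$$\|d\|_p\le7\|\pi'\|_p+3w_{k_*}\qquad(p=1,2).\tag{7}$$

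If $w_{k_*}\le1/10$, then $1-w_{k_*}^2\le2\eta\|d\|_2^2$ and (7) give $\|\pi'\|_2\ge c$. Otherwise there are three cases.

- If $b_{k_*}=1$, then (6) gives $e\pi_{k_*-1}+\pi_{k_*}\ge w_{k_*}/2\ge1/20$.
- If all $b_k<1$ and $\sum b_k<W$, then $\zeta=0$ and $G_n\ge B_n=w_nr_n$. So $\pi_n=q_n^+\ge s_n\ge1/10$.
- If all $b_k<1$ and $\sum b_k=W$, then $\|d\|_1\ge Ww_n$. By (7), $\|\pi'\|_2\ge\|\pi'\|_1/\sqrt n\ge cW/\sqrt n\ge c/\kappa$. ∎

**Lemma 4.** *Every certificate has $\|g(\nu)\|\le C$. If all $z_i\ge-1$ and $z_m<1/2$, then $\|g(\nu)\|\ge c/\kappa$.*

*Proof.* Put $v_t=a_t/Z_t$ and $v=\sum\nu_{k,t}\lambda_kv_t$. If $\nu_{k,t}>0$, then $Z_t\in[r_k/2,2r_k]$. For $s\le t$,
$$0\le\langle v_s,v_t\rangle=\frac{\|a_t\|^2}{Z_sZ_t}\le\frac{Z_t}{Z_s}.$$
Hence $\|v\|^2\le4\sum_{k,l}2^{-|k-l|}\pi_k\pi_l\le12\|\pi\|_2^2$. By (1) and Lemma 3,
$$\|g(\nu)\|\le C\|v\|+C\sum_{k\ge1}\pi_k/r_k\le C.$$

If $\nu_{k,t}>0$ with $k<n$, then $Z_t\ge2\kappa$, and (1) gives $\|a_t\|^2\ge cZ_t^2$. So $\langle v_s,v_t\rangle\ge c$ for two such indices with the same $k$. Since $g(\nu)\ge v\ge0$ entrywise, $\|g(\nu)\|\ge c\|\pi'\|_2$.

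Now let $j$ be the last index in $\{0,\dots,m\}$ with $z_j\ge1/2$, so $j<m$. For $t>j$ we have $Q_{t-1}-Q_t\le2$, and hence $\rho_{t-1}-\rho_t\le1/\kappa$. It follows that
$$P^*(\rho_t)\le P^*(\rho_{t-1})+\tfrac12<t.$$
Every active $t$ is therefore at most $j$, and satisfies $\partial_{j+1}Q_t\ge\omega'(z_{j+1})\ge1/8$. So coordinate $j+1$ of $g(\nu)$ is at least $\pi_n/(32\kappa)$. Lemma 3 completes the proof. ∎

**Proof of Proposition 1.** Take $\Lambda=CS^3$ large enough that $\kappa D-\frac\Lambda4\|\cdot\|^2$ is concave and, by (2),
$$0\le\kappa g_i(\nu)\le\Lambda(1+u(z_i))/8\tag{8}$$
for every $z$ and every certificate at $z$. Define
$$H_0(z)=\max_{z'}\Big\{\kappa D(z')-\frac\Lambda2\|z'-z\|^2\Big\},\qquad H(z)=H_0(z)+1-\Big(1+\sum_i(-z_i-\tfrac18)_+^2\Big)^{1/2}.$$
The maximand is $(\Lambda/2)$-strongly concave, so its maximizer $z'$ is unique and $2$-Lipschitz in $z$. By Lemma 2,
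$$\nabla H_0(z)=\Lambda(z'-z)=\kappa g(\nu)$$
for a certificate $\nu$ at $z'$. With Lemma 4 and $0\le\kappa D\le2Sm$, this proves (a). By (8), $z'\ge z$, and $z_i\le1/8$ implies $z_i'\le1/4$.

For (b), note that $H_0$ and $H-H_0$ both have entrywise nonnegative gradients. If some $z_i<-1$, the second gradient has norm at least $1/2$. Otherwise Lemma 4 applies at $z'$.

For (c), we have $z'_i\le1/4$ for $i>j$. At such points, $\rho_t$ and $\nabla\rho_t$ depend only on the first $j+1$ coordinates, and $\nabla\rho_t$ is supported on them. Let $\tilde z$ have progress at most $j$ and agree with $z$ on those coordinates. Then $\nu$ is also a certificate at $\tilde z+(z'-z)$, with the same $g(\nu)$. That point is therefore the maximizer for $\tilde z$, so $H_0$ and $\nabla H_0$ agree at $z$ and $\tilde z$. The term $H-H_0$ involves only $z_1,\dots,z_j$ there. The bound on $\partial_{j+1}H$ follows from (2) and $\sum\pi_k\le S$.

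For (d), we have $\langle z,\nabla H(z)\rangle\le\kappa\langle z',g(\nu)\rangle$. On the support of $\nabla\rho_t(z')$ we have $z_i'\le(a_t)_i+1/2$. For active $t$ this gives $\langle z',\nabla\rho_t\rangle\le C(Z_t+\sqrt m)\le C\kappa Sm$. Now use $\sum\pi_k\le S$. ∎

### A.2 Proof of Theorem 1

**Tasks.** Let $\bar G=C\kappa\ge1$ bound $\|\nabla H\|$, and let $R\ge\bar G$. Let $\Gamma$ be a radial map from $\mathbb R^d$ into the ball of radius $3R$ that is the identity on the ball of radius $2R$. Choose it to be $1$-Lipschitz, with a $(C/R)$-Lipschitz Jacobian. Let $\psi(0)=0$ and $\psi'(r)=2\bar G\min\{1,(r/R-1)_+\}$. For a uniformly random $d\times m$ matrix $U$ with orthonormal columns, put
$$f_U(x)=2Sm-H(z)+\psi(\|x\|),\qquad z=U^\top\Gamma(x).$$
This function is nonnegative, $C\kappa$-Lipschitz and $CS^3$-smooth, and $f_U(0)\le2Sm$.

If $\|x\|\ge2R$, then $\|\nabla f_U(x)\|\ge\bar G$. Otherwise $\nabla f_U(x)=-U\nabla H(z)+\vartheta x$ with $0\le\vartheta\le2\bar G/R$, so
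$$\|\nabla f_U(x)\|^2\ge\|\nabla H(z)\|^2-2\vartheta\langle z,\nabla H(z)\rangle .$$
Take $R=C\kappa^3S^2m$ with $C$ large. By (b) and (d),
$$\operatorname{prog}(z)<m\ \Longrightarrow\ \|\nabla f_U(x)\|\ge c.\tag{9}$$

**Oracle.** Let $j=\operatorname{prog}(z)$. If $j=m$, return the exact gradient. Otherwise let $h(z)$ be $\nabla H(z_1,\dots,z_j,0,\dots,0)$ with coordinate $j+1$ set to zero. By (a) and (c), $\|\nabla H(z)-h(z)\|\le CS^3$. In the formula for $\nabla f_U$, replace $\nabla H(z)$ by
$$h(z)+\frac\xi p\big(\nabla H(z)-h(z)\big),\qquad \xi\sim\text{Bernoulli}(p).$$
This oracle is unbiased, with variance at most $CS^6(1-p)/p$.

**Progress.** Consider a learner making $N\le m/(10p)$ calls, and treat its output as query $N+1$. Let $J_i=\xi_1+\dots+\xi_i$. Run a surrogate interaction in which answer $i$ is computed with the columns of $U$ after column $J_i$ set to zero.

Condition on the $\xi$'s and the learner's seed. Surrogate query $x_i$ then depends only on the first $J_{i-1}$ columns. Given those, each later column is uniform on the unit sphere of a subspace of dimension at least $d-m$. Take $d\ge m+CR^2\log(20m(N+1))$. By spherical concentration and a union bound, with probability at least $9/10$ every $x_i$ has progress at most $J_{i-1}$.

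On this event, the surrogate and true answers agree by induction on $i$. When $\xi_i=0$ this follows from the definition of $h$, and when $\xi_i=1$ it follows from (c). Markov's inequality gives $\Pr(J_N\ge m)\le1/10$. So (9) applies to the output with probability at least $4/5$.

**Scaling.** Set $\mathcal R(\theta;U)=C_1\epsilon\ell f_U(\theta/\ell)$, where $C_1$ is large enough that (9) gives a gradient norm above $\epsilon$. With suitable constants, choose
$$\kappa=\frac{c\tau}\epsilon,\quad n=\lceil\log_2T\rceil,\quad \ell=\frac{CS^3\epsilon}\mu,\quad m=\Big\lfloor\frac{cT}{S^4}\Big\rfloor,\quad \frac1p=1+\frac{cV^d}{S^6\epsilon^2}.$$
For large $C_0$ we have $\kappa\ge1$, $m\ge1$ and $2Sm<2^{n-1}$. The risks satisfy B1, are $\mu$-smooth and $(\tau/2)$-Lipschitz, and have oracle variance at most $V^d$. In particular B3⁺ holds. Finally,
$$\frac m{10p}\ge cN^0S^{-10},\qquad \log S\le4+C\frac\epsilon\tau\sqrt{\log T}.\qquad∎$$

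### A.3 Proof of Theorem 2

The upper bound is attained by SGD. For the lower bound, apply Theorem 1 with $\tau=C_0\epsilon\sqrt{\log T}$, so that $S\le C$. It remains to bound the variance across tasks.

Enlarge $d$ so that, for each fixed $x$, $\Pr_U(\operatorname{prog}(z)>0)\le\kappa^{-2}$. When the progress is zero, (c) gives $\|\nabla H(z)\|\le CS$. Hence $\mathbb E_U\|\nabla H(z)\|^2\le C$. The term $\psi$ is common to all tasks, so after scaling the task gradients have variance at most $C\epsilon^2$. ∎

## B Postponed Proofs from Section 3

### B.1 Proof of Theorem 3

We may assume $\tau/\epsilon\le\sqrt{\log T}$, since otherwise SGD meets the bound. Write $f=\mathcal R(\cdot;\gamma)$, $F=\mathcal R^{drs}$ and $\epsilon_1=\epsilon/100$.

**Steps and blocks.** Let $h=\epsilon_1/\mu$. A *step* from $x$ averages $\lceil1+4V^d/\epsilon_1^2\rceil$ gradients into $\hat g$ and moves to $x^+=x-h\hat g/\|\hat g\|$, staying at $x$ if $\hat g=0$. Put $A=\|\hat g\|$ and $E=\|\hat g-\nabla f(x)\|+\epsilon_1/2$. By smoothness,
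$$\|x^+-x\|\le h,\quad f(x^+)\le f(x)-h(A-E),\quad\|\nabla f(x)\|\le A+E,\quad\mathbb E[E^2\mid\text{past}]\le\epsilon_1^2.\tag{10}$$

A *block* consists of $M=\lceil T^{9/10}\rceil$ steps. Put $\varrho=hM$. By Chebyshev's inequality for martingales, the average of $E$ over a block is at most $2\epsilon_1$, except with probability $1/M$. Assume this event.

If the average of $A$ is at most $4\epsilon_1$, the learner halts and outputs the starting point of a uniformly random step of the block. By Markov's inequality, that point fails with probability at most $0.06$. Otherwise the block decreases $f$ by at least $2\epsilon_1\varrho$.

**A Lipschitz potential.** Define
$$\varphi(x)=(f-F)(x)+\min_z\{F(z)+2\tau\|z-x\|\}.$$
Then $\varphi\le f$, and $\varphi$ is $G$-Lipschitz with $G=3\tau$. Let $z$ be a minimizer, which the learner can find without samples. Since $f-F$ is $\tau$-Lipschitz, $f(z)\le\varphi(x)-\tau\|z-x\|$, and so $\varphi\ge0$. Likewise, $\varphi(x')\le\varphi(x)-\tau\|x'-x\|$ for $x'$ on the segment $[x,z]$.

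A *base move* from $x$ goes a distance $\varrho$ towards $z$ if $\|z-x\|\ge\varrho$. Otherwise it goes to $z$ and runs a block. Unless it halts, its displacement has norm at most $2\varrho$, and $\varphi$ drops by at least $2\epsilon_1\varrho$.

**The recursion.** Put $\beta=\epsilon_1^2/6$ and $\ell_k=2^{k+1}\varrho/\epsilon_1$. Let $n$ be least with $\beta\ell_n>\Delta$, so that $2^n=\Theta(T^{1/10})$. Put
$$b=\beta/n,\qquad\beta_k=2\beta-kb,\qquad a=\sqrt b/(7G)\le1/100 .$$
Consider a move from $x$ with displacement $v$ that uses $j$ base moves. Its *level-$k$ score* is
$$\frac{\varphi(x+v)-\varphi(x)}{\ell_k}+\frac{\|u\|^2+y^2}2,\qquad u=\frac v{\ell_k},\quad y=\sqrt{2\beta}\,(1+a)^{k/2}\frac j{2^k}.$$

A level-$0$ move is a base move. A level-$(k+1)$ move from $x$ is built as follows.

1. Run a level-$k$ move from $x$, obtaining $(v,j)$.
2. Estimate the level-$(k+1)$ score of the *jump* $(2v,j)$ to within $b/2$. If the estimate is at most $-\beta_k+b/2$, return the jump.
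3. Otherwise run a level-$k$ move from $x+v$, obtaining $(v',j')$, and return $(v+v',j+j')$.

The learner runs a single level-$n$ move from the origin.

**Lemma 5.** *If all blocks and estimates are accurate, every completed level-$k$ move has score at most $-\beta_k$.*

*Proof.* A base move has score at most $-6\beta+3\beta+\beta=-2\beta$. An accepted jump has score at most $-\beta_{k+1}$.

Suppose the jump is rejected, so its true score exceeds $-\beta_k$. Let $(u,y)$ and $(u',y')$ belong to the two halves, and put $X=\|u-u'\|$ and $Y=y+y'$. Both halves have negative scores and $\varphi$ is $G$-Lipschitz, so $\|u\|,\|u'\|\le2G$. By the parallelogram law, the returned move has score at most
$$-\beta_k+\big(aY^2-X^2-(y-y')^2\big)/8 .$$
Assume for contradiction that this exceeds $-\beta_k+b$. Then
$$X<\sqrt a\,Y,\qquad y\le0.55\,Y,\qquad Y>\sqrt{8b/a}\ge18G\sqrt a .$$
The jump's score exceeds that of the returned move by at most $GX/2+GX-(Y^2-y^2)/8$. These three terms come from $\varphi$, the displacement and the cost, respectively. The jump's score is therefore at most
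$$-\beta_k+\tfrac32G\sqrt a\,Y-Y^2/12\le-\beta_k,$$
which is a contradiction. ∎

**Counting calls.** By Lemma 5, a completed level-$k$ move that uses $j$ base moves decreases $\varphi$ by at least
$$\ell_k(\beta+y^2/2)\ge\max\{\beta\ell_k,\ 2\beta\ell_0(1+a)^{k/2}j\}.$$
Since $0\le\varphi$ and $\varphi(0)\le\Delta$, the level-$n$ move cannot be completed, and some block halts.

At that time, the finished work consists of consecutive completed moves, at most one per level. Their total decrease is at most $\Delta$. Use $j\le2^k$ for $k\le n/2$, and the displayed bound for larger $k$. The number of base moves is then at most
$$1+2^{n/2+1}+2^n(1+a)^{-n/4}\le C\,2^ne^{-an/8}.$$
Here $an\ge c(\epsilon/\tau)\sqrt{\log T}$ and $2^nM\le CT$. So the steps use the claimed number of calls.

In step 2, the only unknown part of the score is $[(f-F)(x+2v)-(f-F)(x)]/\ell_{k+1}$. An unbiased estimate is $\langle\hat g-\nabla F,u\rangle$, where $\hat g$ is one oracle answer and both gradients are taken at a uniform point of $[x,x+2v]$. Its second moment is at most $4G^2(V^d+\tau^2)$. By Chebyshev's inequality, $CT^{1/5}(\log T)^4(1+V^d/\epsilon^2)$ calls give accuracy $b/2$ with failure probability $T^{-1/5}$.

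There are at most $2^n$ estimates, so their total cost is of lower order. The probability that some block or estimate is inaccurate is at most $2^n(M^{-1}+T^{-1/5})\le1/10$. Stopping the learner at the stated budget completes the proof. ∎

## C Postponed Proofs from Section 4

### C.1 Proof of Theorem 4

**Lower bound.** If $f$ is $(\epsilon/\delta)$-smooth, every $(\delta,\epsilon)$-stationary point has gradient norm at most $2\epsilon$. Apply Theorem 1 with accuracy $2\epsilon$, $\mu=\epsilon/\delta$, $\tau=G$ and $V^d=G^2/2$. The oracle's second moment is then at most $G^2$.

For exact oracles, take $p=1$ in Appendix A.2. By Proposition 1(c), the surrogate interaction also reproduces function values.

**Upper bound.** If $G/\epsilon>\sqrt{\log T_\delta}$, the $O(\Delta G^2/(\delta\epsilon^3))$ bound of [9] suffices. Otherwise run Appendix B with $\varphi=f$, $F=0$, $h=\delta$ and $T=T_\delta$, taking each base move to be a block. It remains to supply a step satisfying (10), with $\|\nabla f(x)\|$ replaced by the least norm of a convex combination of gradients in the $\delta$-ball around $x$.

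We use one epoch of the method of [9]. Let $B=\lceil25G^2/\epsilon_1^2\rceil$ and $x_0=x$. For $i=1,\dots,B$, set $x_i=x_{i-1}+v_i$ and query a gradient $g_i$ at a uniform point $x_i'$ of $[x_{i-1},x_i]$. Choose $v_i$ in the ball of radius $\delta/B$ by online gradient descent with adaptive step sizes. For every sequence of gradients, this guarantees [17]
$$\sum_i\langle g_i,v_i\rangle\le-\frac\delta B\Big\|\sum_ig_i\Big\|+\frac{3\delta}B\Big(\sum_i\|g_i\|^2\Big)^{1/2}.$$
The difference $\mathcal M=f(x_B)-f(x_0)-\sum_i\langle g_i,v_i\rangle$ is a martingale sum with $\mathbb E\mathcal M^2\le\delta^2G^2/B$. Take $x^+=x_B$, $A=\|\sum_ig_i\|/B$, and
$$E=\frac3B\Big(\sum_i\|g_i\|^2\Big)^{1/2}+\frac{|\mathcal M|}\delta+\frac1B\Big\|\sum_i\big(g_i-\nabla f(x_i')\big)\Big\| .$$
Then $f(x^+)\le f(x)-\delta(A-E)$ and $\mathbb EE^2\le25G^2/B\le\epsilon_1^2$. The point $x^+$ and all the $x_i'$ lie within $\delta$ of $x$, and the average of the $\nabla f(x_i')$ has norm at most $A+E$. This establishes (10) with $O(G^2/\epsilon^2)$ calls per step. ∎
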